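# Storage capacity of the hubs in scale-free Hopfield neural networks: a rigorous study

Claude

*Autonomous unpublished manuscript*

## Abstract

The fully connected Hopfield model stores a number of patterns proportional to the number $N$ of neurons. Using replicas, Kim, Park and Kahng predicted that a sparse scale-free network does even better if errors are tolerated. We study their model rigorously, on the Chung–Lu network with fixed mean degree and fixed degree exponent $\gamma$. For $2<\gamma<3$, we prove that the neurons of degree at least $k$ store between $ck^{3-\gamma}$ and $Ck^{3-\gamma}\log k$ patterns, in equilibrium at the best temperature. This holds for any prescribed error rate in $(0,1/2)$ and for all $k$ between a large constant and a small multiple of $\sqrt N$. The largest such capacity is $N^{(3-\gamma)/2}$, up to one logarithmic factor. For $\gamma>3$ the capacity is bounded. The lower bound comes from a retrieval phase, whose overlap and error profile we determine, at temperatures above a constant multiple of the number of patterns. The upper bound holds at every temperature, including zero, and for every other way of reading the couplings. In particular, the predicted equilibrium retrieval of order $N$ patterns does not survive the limit $N\to\infty$.

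## Introduction

An associative memory keeps many patterns in one set of synapses. In the Hopfield model [1], binary neurons interact through Hebbian couplings, and a pattern is remembered when the network has a favorable state close to it. The patterns interfere with one another, so only a limited number of them can be kept. This number is the storage capacity. It depends on the error that one accepts and on the noise, which is represented by a temperature $T$.

For the fully connected network, Amit, Gutfreund and Sompolinsky [2] found by the replica method that the capacity is proportional to $N$. Retrieval at such loads was later proved [3–5], and the limiting free energy was recently identified [6]. Bovier and Gayrard [7] treated uniformly diluted networks when the number $p$ of patterns is small compared with the mean degree.

Much less is known for scale-free (SF) networks, whose degree distribution decays as $k^{-\gamma}$. Simulations [8–10] show useful recall, especially on the highly connected neurons, or hubs. Pérez Castillo et al. [11] gave a replica-symmetric theory for a fixed number of patterns. Its phase boundaries depend on the ratio $\langle k^2\rangle/\langle k\rangle$, which diverges for $\gamma\le3$. The closest rigorous work that we know is by Löwe and Vermet [12], who proved a lower bound on the capacity for error-free recall. It requires $\gamma>3$ and a mean degree above the square root of the maximum degree times a power of $\log N$.

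Kim, Park and Kahng [13] considered a bounded mean degree together with a load $p=aN$. For $\gamma=2.01$ and $N=1000$, their replica equations give an error rate below $0.3$ up to $a=1$. They concluded that hubs greatly increase the capacity at the price of some error.

The aim of this paper is to find the true size of this enhancement in the model of [13]. The mean degree and $\gamma$ are fixed, $N$ is large, and $p$ may grow as a power of $N$.

Our main result is Theorem 1. For $2<\gamma<3$ and $C\le k\le c\sqrt N$, the equilibrium capacity of the neurons of degree at least $k$, optimized over $T$, is $k^{3-\gamma}$ up to a factor $\log k$. For the largest hubs this is the scale $\langle k^2\rangle/\langle k\rangle\asymp N^{(3-\gamma)/2}$ suggested by an extrapolation of [11]. Theorem 2 describes the retrieval phase for $p\le cT$ and $T\le cN^{(3-\gamma)/2}$, and gives the lower bound. Theorem 3 limits the information contained in the couplings, and gives the upper bound. Theorem 4 concerns the error rate of the whole network used in [13]. For every fixed $\gamma>2$ and $p=aN$, its equilibrium value tends to $1/2$, even at $T=0$.

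## Results

### Model Development

#### Hopfield model on a given network

Neuron $i$ has a state $S_i=\pm1$ and pattern bits $\xi_i=(\xi_i^1,\dots,\xi_i^p)\in\{\pm1\}^p$. For a set $\Gamma$ of neurons, write $\Xi_\Gamma=(\xi_i)_{i\in\Gamma}$. On a network with adjacency matrix $A$ and mean degree parameter $K$, the energy is
$$
\mathcal H(S)=-\sum_{i<j}J_{ij}S_iS_j,\qquad J_{ij}=\frac{A_{ij}}K\,\xi_i\cdot\xi_j .
$$
The Gibbs measure $\mathcal G_T$ is proportional to $e^{-\mathcal H/T}$. At $T=0$ it is uniform on the ground states.

#### Ensemble of networks and patterns

The pattern bits are independent and uniform. Let $w_1\ge\dots\ge w_N$ be the Chung–Lu weights defined in Methods, and put $d_i=KNw_i$. Independently of the patterns and of one another, the edges are present with probabilities
$$
f_{ij}=1-e^{-\lambda_{ij}},\qquad \lambda_{ij}=\frac{d_id_j}{KN}.
$$
The expected degree of $i$ is $(1+o(1))d_i$, and we call $d_i$ its degree. Define
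$$
H_k=\{i:d_i\ge k\},\qquad \kappa(k)=\sum_iw_i\min(d_i,k),\qquad \kappa=\sum_iw_id_i .
$$

Throughout, $K>0$ and $\gamma>2$ are fixed and $N$ is sufficiently large. The positive constants $c,C$ may change from one occurrence to the next. They depend only on $\gamma$ and $K$ unless stated otherwise, and $\asymp$ denotes equality up to such constants. A configuration is *generated from* some data if it is a function of those data and of independent randomness.

### Analytic solutions

#### The order parameters

We use the weighted overlap of [13] and the overlap on the hubs,
$$
m^\mu(S)=\sum_iw_i\xi_i^\mu S_i,\qquad O_k^\mu(S)=\frac1{|H_k|}\sum_{i\in H_k}\xi_i^\mu S_i .
$$
The corresponding error rates are $n_e=(1-m^\mu)/2$ and $(1-O_k^\mu)/2$.

Many patterns must share the Gibbs weight, so we compare the weight near each of them with the level due to chance. For $q\in(0,1)$, a probability measure $\mathcal G$ on configurations *$q$-stores* pattern $\mu$ on $H_k$ if
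$$
\mathcal G\{O_k^\mu\ge q\}\ge e^{-q^2|H_k|/4}. \tag{1}
$$
For a pattern independent of $\mathcal G$, Hoeffding's inequality bounds the mean of the left side by $e^{-q^2|H_k|/2}$. Such a pattern therefore satisfies (1) with probability at most $e^{-q^2|H_k|/4}$.

The *capacity* $p_c(k,q)$ is the largest $p$ for which, at some $T\ge0$, the expected fraction of patterns $q$-stored on $H_k$ by $\mathcal G_T$ is at least $1/2$.

#### Storage capacity, retrieval phase and error rates

**Theorem 1 (capacity).** *Fix $q\in(0,1)$. The following hold with constants depending on $\gamma,K,q$.*

*(a) If $2<\gamma<3$ and $C\le k\le c\sqrt N$, then*
$$
c\,k^{3-\gamma}\le p_c(k,q)\le C\,k^{3-\gamma}\log k .
$$

*(b) If $\gamma>2$, $k\ge1$ and $|H_k|\ge C$, then*
$$
p_c(k,q)\le C\kappa(k)\log(2+\kappa(k)).
$$
*This remains true if $\mathcal G_T$ is replaced by any probability measure determined by $(A,J)$.*

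For $2<\gamma<3$, the maximum of $p_c$ over the values of $k$ in (b) thus lies between $cN^{(3-\gamma)/2}$ and $CN^{(3-\gamma)/2}\log N$. For $\gamma>3$ it is bounded, because $\kappa$ is bounded.

The lower bound holds in a much stronger form than (1). For $0<KT<\kappa$, let $m_*$ be the unique positive solution of
$$
m_*=\sum_iw_i\tanh\frac{Nw_im_*}{T}, \tag{2}
$$
and put $k_*=KT/m_*$ and $n=Nm_*^2/T$. Given $\delta\in(0,1)$, the *retrieval state* $R_\mu$ is the set of configurations such that
$$
|m^\mu(S)-m_*|\le\delta m_*,\qquad
\max_{h\le \min(N,\,n/\delta)}\Big|\sum_{i\le h}\Big(\xi_i^\mu S_i-\tanh\frac{d_i}{k_*}\Big)\Big|\le\delta n. \tag{3}
$$
Let $\mathcal B$ be the set of configurations that lie in none of the $2p$ sets $\pm R_\mu$.

**Theorem 2 (retrieval phase).** *Let $2<\gamma<3$ and $\delta\in(0,1)$. There is $b>0$ such that for every $\varepsilon\in(0,b)$ there is $c_*>0$ with the following property. If*
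$$
1\le p\le c_*T\qquad\text{and}\qquad T\le c_*N^{(3-\gamma)/2},
$$
*then, with probability $1-O(N^{-(3-\gamma)/2})$,*
$$
\mathcal G_T(\mathcal B)\le e^{-bn}\qquad\text{and}\qquad \mathcal G_T(R_\mu)\ge e^{-\varepsilon n}\ \text{ for every }\mu\le p .
$$

In this region,
$$
k_*\asymp T^{1/(3-\gamma)},\qquad m_*\asymp T^{-\theta},\qquad n\asymp|H_{k_*}|\ge cN^{(3-\gamma)/2},\qquad\text{where }\theta=\frac{\gamma-2}{3-\gamma}.
$$
By (3), the neurons of degree $d$ have error rate $1/(1+e^{2d/k_*})$, in the sense of averages over blocks of order $n$ neurons. If $T\to\infty$ and $T=o(N^{(3-\gamma)/2})$, then
$$
m_*^{3-\gamma}\sim\Big(\frac{\gamma-2}{(\gamma-1)T}\Big)^{\gamma-2}\int_0^\infty\frac{x^{2-\gamma}}{\cosh^2x}\,dx. \tag{4}
$$
For a single pattern the model is a ferromagnet, for which Eq. (2) and the associated power laws are known in the physics literature [14–16]. Theorem 2 proves that they persist when $p$ is as large as $c_*T$, far above the mean degree.

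The upper bound rests on the next theorem, in which $I$ denotes mutual information.

**Theorem 3 (information in the couplings).** *Let $\gamma>2$, $1\le k\le d_1$, $p\ge32$ and $\kappa(k)\log p\le cp$. For every neuron $i$ and every pattern $\mu$,*
$$
I\big(\xi_i^\mu\,;\,A,J,\Xi_{H_k\setminus\{i\}}\big)\le C\,\frac{d_i}{k}\,\frac{\kappa(k)\log p}{p}.
$$

Thus, when $p/\log p\gg\kappa(k)$, a bit on a neuron of degree about $k$ cannot be predicted, even if all patterns are disclosed on all other hubs. We finally turn to the error rate $n_e$ of the whole network.

**Theorem 4 (error rate).**

*(a) Let $2<\gamma<5/2$ and $C\le p\le cN^{(3-\gamma)/2}$. Put $\ell=c'(p/\log p)^{1/(3-\gamma)}$ with a suitable constant $c'>0$. Every configuration $S$ generated from $(A,J,\Xi_{H_\ell})$ satisfies*
$$
\mathbb E\,m^\mu(S)\le C(p/\log p)^{-\theta}.
$$
*The Gibbs measure at a temperature $T\asymp p$, conditioned on $O^\mu_{2k_*}\ge1/2$, generates such a configuration and attains $\mathbb E\,m^\mu(S)\ge cp^{-\theta}$.*

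*(b) Let $\gamma>2$, $p\to\infty$ and $\log p=o(N)$. Every configuration $S$ generated from $(A,J)$ satisfies $\mathbb E\max_\mu|m^\mu(S)|\to0$. This applies to $\mathcal G_T$ for any $T=T(N)\ge0$.*

Theorem 2 is proved in Sections 1–3 of the Supporting information, and Theorem 3 in Sections 4 and 5. Theorems 1 and 4 follow in Sections 6 and 7.

## Conclusion and Discussion

Hubs do enhance the capacity, as proposed in [13], and they do so throughout $2<\gamma<3$. With a bounded mean degree, a polynomial number of patterns can be stored on them. The exponent is $(3-\gamma)/2$, so the equilibrium capacity is never extensive. For $\gamma<5/2$, the best overlap in the sense of Theorem 4(a) is $p^{-\theta}$ up to a logarithmic factor. Since $\theta\approx0.01$ at $\gamma=2.01$, this decay is very slow near $\gamma=2$.

Several questions remain open. We do not know whether the factor $\log k$ is needed for the Gibbs measure. Retrieval is proved only for $T\ge Cp$, so at $T=0$ we have only the upper bounds. Theorem 2 concerns equilibrium and does not estimate the time needed to reach it. The upper bounds do not cover dynamics started from a cue on all $N$ neurons. Finally, our constants depend on $\gamma$, and we make no numerical claim about $N=1000$.

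## Methods

### Construction of scale-free networks

We use the Chung–Lu model [17] with the parameters of [13]. Let $\nu=1/(\gamma-1)$ and
$$
w_i=\frac{(i+i_0-1)^{-\nu}}{\sum_{j\le N}(j+i_0-1)^{-\nu}},\qquad
i_0=\begin{cases}[10\sqrt2(1-\nu)]^{1/\nu}N^{1-1/(2\nu)},&2<\gamma<3,\\ 1,&\gamma\ge3.\end{cases}
$$
Then $d_i=d_*\,(N/(i+i_0-1))^\nu$, where $d_*\to K(1-\nu)$. In particular, $c\le d_N\le K$ and $d_1\le C\sqrt N$.

Write $w(\Gamma)=\sum_{i\in\Gamma}w_i$. For $i\le h$ we have $d_i\le d_h(h/i)^\nu$, and consecutive degrees differ by a factor of at most $2$. Summation gives
$$
\sum_{i\in H_k}d_i\le Ck|H_k|\quad(k\ge1),\qquad w(H_k)\le\min(1,Ck^{2-\gamma})\quad(k>0). \tag{5}
$$
Since $\kappa(k)=\int_0^kw(H_s)\,ds$, it follows that $\kappa\le C$ for $\gamma>3$, and that $\kappa(k)\le Ck^{3-\gamma}$ for $\gamma<3$ and all $k>0$.

For $2<\gamma<3$ we have $d_1\asymp\sqrt N$. The formula for $d_i$ then gives, for $K\le k\le d_1/2$,
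$$
\begin{gathered}
\#\{i:k\le d_i\le2k\}\asymp|H_k|\asymp Nk^{1-\gamma},\qquad w(H_k)\asymp k^{2-\gamma},\\
\kappa(k)\asymp k^{3-\gamma},\qquad \kappa\asymp N^{(3-\gamma)/2}.
\end{gathered}\tag{6}
$$
Moreover, $w(H_k)\sim(d_*/k)^{\gamma-2}$ when $k\to\infty$ and $k=o(\sqrt N)$.

### Standard inequalities

Besides elementary inequalities, we use three facts about independent uniform signs [18, 19].

* **Symmetrization and contraction.** If $g$ is 1-Lipschitz, $g(0)=0$ and $v\in\mathbb R^N$, then
$$\mathbb E\sup_{|y|\le r}\sum_i[g(v_i\xi_i\cdot y)-\mathbb Eg(v_i\xi_i\cdot y)]\le2r|v|\sqrt p.$$
* **Talagrand's convex concentration.** A convex $L$-Lipschitz function $X$ of the signs satisfies $\mathbb P(X>\mathbb EX+t)\le Ce^{-ct^2/L^2}$.
* **Bonami's inequality.** A polynomial $X$ of degree at most two satisfies $\|X\|_s\le(s-1)\|X\|_2$ for $s\ge2$. Consequently $\|X\|_2\le C\|X\|_1$, and $\mathbb Ee^X\le2$ if $\|X\|_2$ is below an absolute constant.

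# Supporting information

## 1. Scales and typical patterns

In Sections 1–3 we assume the hypotheses of Theorem 2 and abbreviate
$$
k=k_*,\qquad m=m_*,\qquad H=H_k,\qquad x_i=d_i/k,\qquad \beta=\frac1{KT}=\frac1{km}.
$$
The constants $c,C$ do not depend on $\delta,\varepsilon,c_*$.

Equation (2) reads $KT=\sum_iw_i\,k\tanh(d_i/k)$. The right side increases strictly from $0$ to $\kappa$ as $k$ increases, which proves existence and uniqueness. It lies between $\kappa(k)\tanh1$ and $\kappa(k)$. For small $c_*$ we thus have $K\le k\le d_1/4$, and (6) gives
$$
\beta^{-1}\asymp\kappa(k)\asymp k^{3-\gamma},\qquad m\asymp w(H),\qquad n=\beta KNm^2=\sum_ix_i\tanh x_i\asymp Nk^{1-\gamma}.
$$
Formula (4) follows from $m=\int_0^\infty w(H_{kx})\cosh^{-2}x\,dx$ by dominated convergence.

The two small parameters of the proof are
$$
\alpha=\beta p,\qquad \omega=\beta\kappa^2/n\asymp(k^2/N)^{\gamma-2}.
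$$
Both can be made as small as we wish by decreasing $c_*$. The definitions give
$$
p\le\beta^{-1}\le\kappa\le\omega n,\qquad \frac{x_ix_j}n=\beta\lambda_{ij},\qquad \kappa\sum_ix_i^2=\omega n^2,\qquad \kappa\sum_iw_i^2=\omega m^2. \tag{7}
$$

For a pair $e=\{i,j\}$, put $S_e=S_iS_j$, $g_e=\xi_i\cdot\xi_j$ and $u_e=g_e^2/p$. The symbol $\operatorname{Av}$ denotes the uniform average over configurations.

**Lemma 1.** *With probability $1-O(1/\kappa)$, the patterns have the following properties.*

*(i) For all $y\in\mathbb R^p$,*
$$
\sum_i\log\cosh(x_i\xi_i\cdot y)\le\sum_i\mathbb E\log\cosh(x_i\xi_i\cdot y)+C\sqrt\omega\,n(1+|y|^2).
$$

*(ii) For all $y\in\mathbb R^p$, $\ \sum_iw_id_i|\xi_i\cdot y|\le C\kappa|y|$ and $\sum_{i\le n/\delta}|\xi_i\cdot y|\le Cn|y|/\delta$.*

*(iii) For a constant $c_0>0$, every array with $|M_e|\le c_0\beta\lambda_eu_e$ satisfies*
$$
\operatorname{Av}\exp\Big(\sum_eM_eS_e\Big)\le e^{Cn}.
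$$

*Proof.* Let $g$ be $\log\cosh$ or $|\cdot|$. The supremum in the contraction inequality is then a convex $r|v|$-Lipschitz function of the patterns. As $p\le\kappa$, for $r\ge1$ it exceeds $3r^2|v|\sqrt\kappa$ with probability at most $Ce^{-cr^2\kappa}$. A union bound over $r=1,2,4,\dots$ shows that, with probability $1-Ce^{-c\kappa}$,
$$
\sum_i[g(v_i\xi_i\cdot y)-\mathbb Eg(v_i\xi_i\cdot y)]\le12(1+|y|^2)|v|\sqrt\kappa\qquad\text{for all }y.
$$
Taking $v_i=x_i$ and using (7) proves (i). For (ii), take $|y|=1$ and either $v_i=w_id_i$ or $v_i=1_{\{i\le n/\delta\}}$. In the first case $v_i\le C$, so $|v|^2\le C\kappa$. In the second case use $\kappa\le n$.

Next, with probability $1-O(1/\kappa)$,
$$
\begin{gathered}
\sum_{\{i,j\}\subset H}w_iw_ju_{ij}\le Cm^2,\qquad
\sum_{i\in H,\,j\notin H}w_id_j^2u_{ij}^2\le \frac{CmKN}\beta,\\
\sum_{e\subset H^c}\lambda_e^2u_e^2\le C\beta^{-2},\qquad
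\sum_e\lambda_e^2u_e\le C\kappa^2.
\end{gathered}\tag{8}
$$
Indeed, the $u_e$ are pairwise independent and have bounded fourth moments, and the four expectations satisfy bounds of this form. In each sum, the largest coefficient is at most $C/\kappa$ times the right side. This follows from $w_1/m\le C/\kappa$, $\beta k^2/(KN)=1/n$ and $\lambda_e\le C$. Chebyshev's inequality now gives (8).

For (iii), fix the spins in $H$. By (8), the pairs inside $H$ contribute at most $C\beta KNm^2=Cn$ to the exponent. The mixed pairs produce fields $h_j=\sum_{i\in H}M_{ij}S_i$ on $H^c$, and
$$
\sum_{j\notin H}h_j^2\le c_0^2\beta^2w(H)\sum_{i\in H,\,j\notin H}w_id_j^2u_{ij}^2\le Cn .
$$
The remaining polynomial $X=\sum_{e\subset H^c}M_eS_e$ has $\|X\|_2\le Cc_0$. Hence $\operatorname{Av}e^{2X}\le2$ for small $c_0$. By Cauchy–Schwarz, the average of $\exp(X+\sum_jh_jS_j)$ over the spins in $H^c$ is at most $\sqrt2\exp(\sum_jh_j^2)$. ∎

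In Sections 2 and 3 we fix patterns that satisfy Lemma 1 and (8).

## 2. The weighted mean-field model

Define
$$
\Psi(S)=\frac1{2n}\Big|\sum_ix_iS_i\xi_i\Big|^2,\qquad \phi(r)=-\frac{nr^2}2+\sum_i\log\cosh(x_ir),\qquad \phi_*=\phi(1).
$$
We analyze $\Psi$ by the Gaussian transformation, as in [4] for equal weights.

**Lemma 2.** *We have $\phi_*\ge0$. There is $b=b(\delta)\in(0,1/5)$ such that, for sufficiently small $\omega$,*
$$
\begin{gathered}
\operatorname{Av}e^{6\Psi}\le e^{Cn},\qquad \operatorname{Av}e^{\Psi}\le e^{\phi_*+C\sqrt\omega n},\\
\operatorname{Av}1_{R_\mu}e^{\Psi}\ge\tfrac12e^{\phi_*},\qquad \operatorname{Av}1_{\mathcal B}e^{\Psi}\le e^{\phi_*-5bn}.
\end{gathered}
$$

*Proof.* **First bound.** For $s>0$,
$$
\operatorname{Av}e^{s\Psi}=\Big(\frac n{2\pi s}\Big)^{p/2}\int_{\mathbb R^p}\exp\Big(-\frac{n|y|^2}{2s}+\sum_i\log\cosh(x_i\xi_i\cdot y)\Big)dy. \tag{9}
$$
The function $t\mapsto\log\cosh\sqrt t$ is strictly concave. By Jensen's inequality,
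$$
\sum_i\mathbb E\log\cosh(x_i\xi_i\cdot y)\le\sum_i\min(x_i|y|,x_i^2|y|^2)=\frac{KN|y|^2}{k^2}\,\kappa\Big(\frac k{|y|}\Big)\le Cn|y|^{\gamma-1}.
$$
Since $\gamma-1<2$, Lemma 1(i) bounds the exponent in (9) for $s=6$ by $Cn-n|y|^2/24$. As $p\le n$, the first bound follows.

**Second bound.** We have
$$
\phi_*-\phi(r)=\sum_i\Big[\log\cosh x_i-\log\cosh(x_ir)+\frac{r^2-1}2\,x_i\tanh x_i\Big].
$$
By the same concavity, each bracket is positive for $r\ge0$, $r\ne1$. In particular $\phi_*\ge\phi(0)=0$. The bracket grows quadratically as $r\to\infty$, and its second derivative at $r=1$ is $x_i\tanh x_i-x_i^2\cosh^{-2}x_i>0$. By compactness, it is at least $c(r-1)^2$ when $1\le x_i\le2$. There are at least $cn$ such indices by (6), so
$$
\phi(r)\le\phi_*-cn(r-1)^2\qquad(r\ge0). \tag{10}
$$

Let $\rho(y)$ be the distance from $y$ to the set of signed coordinate vectors $\pm\mathbf e_\mu$. Thus $\rho^2=(|y|-1)^2+2(|y|-\|y\|_\infty)$. For $X=\xi\cdot y$ with uniform $\xi$,
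$$
\begin{aligned}
\mathbb E(X^2-1)^2&=(|y|^2-1)^2+2\Big(|y|^4-\sum_\mu y_\mu^4\Big)\\
&\ge(|y|^2-1)^2+2|y|^3(|y|-\|y\|_\infty)\ge c(1+|y|)^2\rho^2 .
\end{aligned}
$$
The last step is checked separately for $|y|\ge1/2$ and $|y|<1/2$. On the other hand,
$$
\|X^2-1\|_2\le C\|X^2-1\|_1\le C(1+|y|)\,\big\||X|-1\big\|_2.
$$
Therefore $\mathbb E(|X|-1)^2\ge c\rho^2$, which is a form of the Friedgut–Kalai–Naor theorem [20].

For $s=1$, the exponent in (9) has expectation $\mathbb E\phi(|X|)$ over the patterns. By (10), Lemma 1(i) and $1+|y|^2\le3+2\rho^2$, the exponent is at most $\phi_*-cn\rho^2+C\sqrt\omega\,n$. Integration around the $2p$ centers costs a factor $2pC^p\le e^{C\omega n}$. Hence, for every $\rho_0\ge0$,
$$
\text{the contribution of }\{\rho\ge\rho_0\}\text{ to }\operatorname{Av}e^\Psi\text{ is at most }e^{\phi_*-cn\rho_0^2+C\sqrt\omega n}. \tag{11}
$$
Taking $\rho_0=0$ proves the second bound.

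**Third bound.** Since $\Psi\ge\sum_ix_i\xi_i^\mu S_i-n/2$, we have $\operatorname{Av}1_{R_\mu}e^\Psi\ge e^{\phi_*}P(R_\mu)$, where $P$ is the product measure with means $\xi_i^\mu\tanh x_i$. The inequalities of Chebyshev and Kolmogorov, together with (7), give
$$
P(R_\mu^c)\le\frac{\omega}{\delta^2\kappa}+\frac1{\delta^3n}\le\frac12.
$$

**Fourth bound.** Give $(y,S)$ the probability law proportional to $\exp(-n|y|^2/2+\sum_ix_iS_i\,\xi_i\cdot y)$. Its marginal in $S$ is proportional to $e^\Psi$. Put $\rho_0=c_1\delta^2$ with a small constant $c_1$. By (11) and the third bound, the event $\rho(y)\ge\rho_0$ has probability at most $2e^{-cn\rho_0^2+C\sqrt\omega n}$.

Given $S$, the coordinate $y_\mu$ is Gaussian with mean $m^\mu(S)/m$ and variance $1/n$. All coordinates are therefore within $\delta/2$ of their means, except with probability $2pe^{-\delta^2n/8}$.

Given $y$, the spins are independent with means $\tanh(x_i\xi_i\cdot y)$. Suppose that $|y-\mathbf e_\mu|<\rho_0$. For $x>0$ and real $z$ we have $|\tanh(xz)-\tanh x|\le4|z-1|$. This is trivial if $|z-1|\ge1/2$ and follows by differentiation otherwise. By Lemma 1(ii),
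$$
\sum_{i\le n/\delta}\big|\xi_i^\mu\tanh(x_i\xi_i\cdot y)-\tanh x_i\big|\le C\rho_0n/\delta\le\delta n/2 .
$$
Hoeffding's maximal inequality then gives the second condition in (3), except with probability $2e^{-\delta^3n/8}$. The first condition holds when $y_\mu$ is within $\delta/2$ of $m^\mu(S)/m$. The case of $-\mathbf e_\mu$ is symmetric.

Thus $\mathcal B$ has probability at most $e^{-6bn}$ for some $b(\delta)\in(0,1/5)$ and all small $\omega$. Multiplying by the second bound finishes the proof. ∎

## 3. Retrieval on the sparse network

Put $t_e=\tanh(\beta g_e)$, so that $|t_e|\le\alpha$ and $t_e^2\le\alpha\beta u_e$. The Gibbs measure is proportional to $W$, whose mean over the network is $W_0$:
$$
W(S)=\prod_e(1+A_et_eS_e),\qquad W_0(S)=\prod_e(1+f_et_eS_e).
$$
We first compare $W_0$ with $e^\Psi$, and then $W$ with $W_0$. Let $F(S)=\sum_ef_et_eS_e$.

**Lemma 3.** *For small $\alpha$ and $\omega$, and with $\varepsilon_0=C(\alpha+\sqrt\omega)$,*
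$$
\begin{gathered}
\operatorname{Av}e^{3F}\le e^{Cn},\qquad \operatorname{Av}W_0\le e^{\phi_*+\varepsilon_0n},\\
\operatorname{Av}1_{R_\mu}W_0\ge e^{\phi_*-\varepsilon_0n},\qquad \operatorname{Av}1_{\mathcal B}W_0\le e^{\phi_*-4bn}.
\end{gathered}
$$

*Proof.* By (8), $|\log W_0-F|\le\sum_e\lambda_e^2t_e^2\le C\omega n$. Write $\lambda_{ij}=a_ia_j$, where $a_i^2=w_id_i\le C$. Expanding $f_{ij}$ gives
$$
\beta\sum_ef_eg_eS_e=\frac\beta2\sum_{l\ge1}\frac{(-1)^{l+1}}{l!}\Big(\Big|\sum_ia_i^lS_i\xi_i\Big|^2-p\sum_ia_i^{2l}\Big).
$$
By (7), the term $l=1$ equals $\Psi-\beta p\kappa/2$. For $l\ge2$, Lemma 1(ii) gives $|\sum_ia_i^lS_i\xi_i|\le C^l\kappa$. Since $p\le\kappa$ and $\beta\kappa^2=\omega n$, we obtain, uniformly in $S$,
$$
F=\Psi+\mathcal E+O(\omega n),\qquad \mathcal E(S)=\sum_ef_e(t_e-\beta g_e)S_e .
$$
The coefficients of $\mathcal E$ are bounded by $\lambda_e|\beta g_e|^3\le\alpha^2\beta\lambda_eu_e$. Lemma 1(iii) therefore gives
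$$
\operatorname{Av}e^{\pm c_0\mathcal E/\alpha^2}\le e^{Cn}.
$$
Together with Lemma 2 and Cauchy–Schwarz, this proves the first bound.

It also shows that the set $\{|\mathcal E|>\alpha n\}$ has uniform measure at most $2e^{Cn-c_0n/\alpha}$. By Hölder's inequality, for small $\alpha$ this set contributes at most $e^{-2n}$ to each of $\operatorname{Av}e^\Psi$ and $\operatorname{Av}W_0$. Outside it, $|\log W_0-\Psi|\le C(\alpha+\omega)n$. The other three bounds now follow from Lemma 2, since $\phi_*\ge0$ and $\omega n\ge\kappa\to\infty$. ∎

The next step combines a martingale in the disorder, as in Comets and Neveu [21], with the quadratic coupling of two copies used by Guerra and Toninelli [22].

**Lemma 4.** *Let $\varepsilon\in(0,1)$. For sufficiently small $\alpha$ and $\omega$, and for each $\mu$,*
$$
\mathbb P_A\big(\operatorname{Av}1_{R_\mu}W\le e^{-\varepsilon n/2}\operatorname{Av}1_{R_\mu}W_0\big)\le e^{-\varepsilon n/4}+e^{-n}.
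$$

*Proof.* Let edge $e$ appear at an independent exponential time $\tau_e$ of rate $\lambda_e$, and set $A_e=1_{\{\tau_e\le1\}}$. For $s\in[0,1]$, the conditional expectation of $W$ given the history up to time $s$ is
$$
W_s(S)=\prod_{\tau_e\le s}(1+t_eS_e)\prod_{\tau_e>s}(1+f_e(s)t_eS_e),\qquad f_e(s)=1-e^{-\lambda_e(1-s)}.
$$
Thus $Z_s=\operatorname{Av}1_{R_\mu}W_s$ is a positive martingale. Let $\langle\cdot\rangle_s$ be the normalized average with weight $1_{R_\mu}W_s$.

If $e$ appears at time $s$, then $Z$ is multiplied by $1+\zeta_e$, where
$$
\zeta_e=\frac{(1-f_e(s))\,t_e\,\big(\langle S_e\rangle_{s-}-f_e(s)t_e\big)}{1-f_e(s)^2t_e^2},\qquad
|\zeta_e|\le|t_e|\big(|\langle S_e\rangle_{s-}|+f_e|t_e|\big)\le\frac12 .
$$
Between jumps, $Z_s'=-Z_s\sum_{\tau_e>s}\lambda_e\zeta_e$. The drift of $1/Z_s$, including the jumps, is therefore
$$
\frac1{Z_s}\sum_{\tau_e>s}\frac{\lambda_e\zeta_e^2}{1+\zeta_e}\le\frac{2Q_s}{Z_s},\qquad Q_s=\sum_{\tau_e>s}\lambda_e\zeta_e^2 .
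$$
Consequently,
$$
\frac{Z_0}{Z_s}\exp\Big(-2\int_0^sQ_r\,dr\Big)\quad\text{is a supermartingale.} \tag{12}
$$

To control $Q_s$, define
$$
\Theta(S,S')=\frac{c_0\beta}4\sum_e\lambda_eu_eS_eS'_e,\qquad V_s=\operatorname{Av}_{S,S'}W_s(S)W_s(S')e^{\Theta(S,S')}.
$$
Jensen's inequality for two independent copies under $\langle\cdot\rangle_s$ gives
$$
\frac{c_0\beta}4\sum_e\lambda_eu_e\langle S_e\rangle_s^2\le\log\frac{V_s}{Z_s^2}.
$$
Hence, between jumps,
$$
Q_s\le2\alpha\beta\sum_e\lambda_eu_e\langle S_e\rangle_s^2+2\alpha^2\sum_e\lambda_e^2t_e^2\le C\alpha\Big(n+\log\frac{V_s}{Z_s^2}\Big). \tag{13}
$$

The kernel $\Theta$ is positive semidefinite, and so is its entrywise exponential. Thus $V_s$ is a convex function of the martingale $W_s$, and is a submartingale. Independence of the edges and $1+z\le e^z$ give
$$
\mathbb E_AV_1\le\operatorname{Av}_{S,S'}\exp\Big(F(S)+F(S')+\sum_e\Big(f_et_e^2+\frac{c_0\beta}4\lambda_eu_e\Big)S_eS_e'\Big).
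$$
For small $\alpha$, the coefficients in the last sum are at most $c_0\beta\lambda_eu_e/3$. Each of $S$, $S'$ and $(S_iS_i')_i$ is uniform. Hölder's inequality with three equal exponents, Lemma 3 and Lemma 1(iii) yield $\mathbb E_AV_1\le e^{Cn}$. By Doob's inequality, there is a constant $C_1$ such that $\sup_sV_s<e^{C_1n}$ except with probability $e^{-n}$.

Stop at the first time when $V_s\ge e^{C_1n}$ or $Z_s\le e^{-\varepsilon n/2}Z_0$, and at time $1$ if neither occurs. Before this time, $Z_s\ge e^{-n}$ by Lemma 3, so $Q_s\le C\alpha n$ by (13). Optional stopping in (12) shows that the condition on $Z$ holds at the stopping time with probability at most $e^{-\varepsilon n/2+C\alpha n}\le e^{-\varepsilon n/4}$. ∎

**Proof of Theorem 2.** Take $b$ from Lemma 2. Choose $c_*$ so small that Lemmas 2–4 apply and $\varepsilon_0\le\varepsilon/8$. Apply Lemma 4 to all $p\le n$ patterns, and apply Markov's inequality to the upper bounds in Lemma 3. Outside an event whose probability is exponentially small in $n$,
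$$
\begin{gathered}
\operatorname{Av}1_{R_\mu}W\ge e^{\phi_*-5\varepsilon n/8}\quad\text{for all }\mu,\\
\operatorname{Av}W\le e^{\phi_*+3\varepsilon n/8},\qquad \operatorname{Av}1_{\mathcal B}W\le e^{\phi_*-3bn}.
\end{gathered}
$$
Taking ratios gives both assertions. Including the exceptional patterns of Section 1, the probability of failure is $O(1/\kappa)$. ∎

## 4. Information passed by one synapse

The *parity* of $x\in\{\pm1\}^p$ is the product of its entries. The value of $x\cdot\xi$ modulo $4$ determines the product of the two parities, so a synapse passes this bit without loss. The next lemma shows that all other information is strongly contracted. We write $D(\cdot\|\cdot)$ for relative entropy.

**Lemma 5.** *Let $p\ge32$, let $U$ be uniform on one parity class of $\{\pm1\}^p$, and let $P$ be any law on that class. For $\xi\in\{\pm1\}^p$, let $P_\xi$ and $U_\xi$ be the laws of $x\cdot\xi$ under $P$ and $U$. Then*
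$$
\overline D(P):=2^{-p}\sum_\xi D(P_\xi\|U_\xi)\le C\,\frac{\log p}p\,D(P\|U).
$$

*Proof.* Put $D=D(P\|U)$, $f=dP/dU$ and $g=f-1$. Below, $x$ and $x'$ are independent with law $U$.

**An exact kernel.** Relative entropy is at most the $\chi^2$ divergence, so
$$
\overline D(P)\le\mathbb E\,g(x)g(x')\Lambda(x,x'),\qquad \Lambda(x,x')=2^{-p}\sum_\xi\frac{1_{\{x\cdot\xi=x'\cdot\xi\}}}{U_\xi(x\cdot\xi)}.
$$
The vectors $x$ and $x'$ differ in an even number $t$ of positions. If $\xi$ differs from $x$ in $j$ positions, then $U_\xi(x\cdot\xi)=2^{1-p}\binom pj$. The indicator requires that exactly $t/2$ of these $j$ positions lie among those $t$ positions. Using $\binom pj^{-1}=(p+1)\int_0^1s^j(1-s)^{p-j}ds$, we find
$$
\Lambda=\frac{p+1}2\binom t{t/2}\int_0^1[s(1-s)]^{t/2}ds=\frac{p+1}{2(t+1)}=\frac{p+1}{p+2-z},\qquad z=x\cdot x'.
$$
With $L=\lceil\log_2p\rceil$, this becomes
$$
\Lambda=\frac{p+1}{p+2}\sum_{l<L}\Big(\frac z{p+2}\Big)^l+\Big(\frac z{p+2}\Big)^L\Lambda. \tag{14}
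$$

**Bounded densities.** Suppose that $f\le2e^{p/16}$. The term $l=0$ contributes nothing, since $\mathbb Eg=0$. For $l\ge1$,
$$
\mathbb E\,g(x)g(x')z^l=\sum_{\mu_1,\dots,\mu_l}\big(\mathbb E\,g(x)\,x_{\mu_1}\cdots x_{\mu_l}\big)^2 .
$$
We argue as for the level-one inequality [19]. Fix $\mu_2,\dots,\mu_l$ and a unit vector $v$, and set $Y=(v\cdot x)x_{\mu_2}\cdots x_{\mu_l}$. Then $U(|Y|>s)\le4e^{-s^2/2}$, so $\mathbb Ee^{s(Y-\mathbb EY)}\le e^{Cs^2}$ for all real $s$. The entropy inequality gives $s\,\mathbb E(gY)\le D+Cs^2$, and hence $(\mathbb E\,gY)^2\le CD$. Maximizing over $v$ bounds the sum over $\mu_1$ by $CD$. Each term with $1\le l<L$ in (14) therefore contributes at most $CD/p$.

On $\{|z|\le p/2\}$, the remainder in (14) has absolute value at most $2/p$. By Pinsker's inequality, it contributes at most $(2/p)(\mathbb E|g|)^2\le4D/p$.

On $\{|z|>p/2\}$, the remainder has absolute value at most $p$. For each $x$, this event has probability at most $4e^{-p/8}$. Also $\mathbb Eg^2\le2\|f\|_\infty D$, because $s\log s-s+1$ has second derivative $1/s$. Using $2|g(x)g(x')|\le g(x)^2+g(x')^2$, we bound this contribution by $16pe^{-p/16}D\le CD/p$. This proves the lemma for bounded densities.

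**General densities.** Every law satisfies $\overline D\le\log(p+1)$. Indeed, by convexity it suffices to consider a point mass at $x$. In that case $\overline D$ is at most the entropy of $x\cdot\xi$ for uniform $\xi$.

Let $\sigma=P(f>e^{p/16})$. On this event $f\log f-f+1\ge pf/32$, so $\sigma\le32D/p$. If $\sigma>1/2$, the bound $\log(p+1)$ suffices. Otherwise write $P=(1-\sigma)P_1+\sigma P_2$, where $P_1$ is $P$ conditioned on $f\le e^{p/16}$. The density of $P_1$ is at most $2e^{p/16}$, and
$$
(1-\sigma)D(P_1\|U)\le D+(1-\sigma)\log\frac1{1-\sigma}\le D+\sigma\le2D .
$$
Convexity gives $\overline D(P)\le(1-\sigma)\overline D(P_1)+\sigma\log(p+1)$, which completes the proof. ∎

## 5. Information passed by the network

Bounding information by a sum over paths is an idea of Evans and Schulman [23]. It was developed for synchronization on graphs by Polyanskiy and Wu [24] and by Abbe and Boix-Adserà [25]. Here the observations on the edges are noiseless. We remove one neuron at a time and use its own random pattern vector as the noise.

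**Proof of Theorem 3.** Condition on the parities of all $\xi_v$. The vectors remain independent, and each is uniform on its class. For a fixed graph $G$, let $J_G$ be the inner products on its edges. For a vertex $i$ and a vertex set $\Gamma\not\ni i$, put
$$
\iota(i,G,\Gamma)=I(\xi_i;J_G,\Xi_\Gamma).
$$
Let $\partial i$ be the set of neighbors of $i$ in $G$. We claim that, with $\eta=C\log p/p$,
$$
\iota(i,G,\Gamma)\le|\partial i\cap\Gamma|\log(p+1)+\eta\sum_{j\in\partial i\setminus\Gamma}\iota\big(j,\,G-i,\,(\Gamma\cup\partial i)\setminus\{j\}\big). \tag{15}
$$

Set $Y=(J_{G-i},\Xi_\Gamma)$. For $j\in\partial i$, set $X_j=\xi_i\cdot\xi_j$ and $Y_j=(Y,\Xi_{\partial i\setminus\{j\}})$, and write $X=(X_j)_j$. The vector $\xi_i$ is independent of $Y$, and $(\xi_i,Y_j)$ determines every $X_{j'}$ with $j'\ne j$. With $\mathsf H$ denoting entropy, the chain rule gives
$$
\iota(i,G,\Gamma)=\mathsf H(X\mid Y)-\mathsf H(X\mid Y,\xi_i)\le\sum_{j\in\partial i}\big[\mathsf H(X_j)-\mathsf H(X_j\mid\xi_i,Y_j)\big].
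$$
Each summand is at most $\log(p+1)$. We use this bound for $j\in\Gamma$.

For $j\notin\Gamma$, let $P$ be the conditional law of $\xi_j$ given $Y_j$, and let $U$ be its prior law. The law $U_\xi$ depends only on the parity of $\xi$, so $U_{\xi_i}$ is the law of $X_j$. Since $\xi_i$ is independent of $(\xi_j,Y_j)$, the summand equals $\mathbb E\,D(P_{\xi_i}\|U_{\xi_i})$. The law of $\xi_i$ is at most twice the uniform law on the cube. Lemma 5 thus bounds the summand by $\eta\,\mathbb ED(P\|U)=\eta\,I(\xi_j;Y_j)$. This proves (15).

Now iterate (15), starting from $\Gamma=H_k\setminus\{i\}$. The iteration terminates, because each step deletes a vertex. We obtain
$$
\iota(i,G,H_k\setminus\{i\})\le\log(p+1)\sum_{r\ge1}\eta^{r-1}\mathcal N_r .
$$
Here $\mathcal N_r$ counts the self-avoiding paths $i=v_0,v_1,\dots,v_r$ in $G$ with two properties:

* the vertices $v_1,\dots,v_{r-1}$ lie outside $H_k$;
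* the endpoint $v_r$ belongs to $H_k$ or is adjacent to one of $v_0,\dots,v_{r-2}$.

Average over the network. A given path is present with probability at most $d_i\,w_{v_r}\prod_{t=1}^{r-1}w_{v_t}d_{v_t}$. Summation over each interior vertex gives a factor at most $\kappa(k)$. An endpoint in $H_k$ gives a factor $w(H_k)\le\kappa(k)/k$. An endpoint outside $H_k$ requires one further edge, which is independent of the path edges. It gives a factor at most
$$
(r-1)\sum_{v\notin H_k}w_v\frac{d_vd_1}{KN}\le C(r-1)\frac{\kappa(k)}k,
$$
because $kd_1\le d_1^2\le CN$. Hence $\mathbb E\mathcal N_r\le Cr\,d_i\,\kappa(k)^r/k$. The hypothesis ensures that $\eta\kappa(k)\le1/2$, so
$$
\mathbb E_A\,\iota(i,G,H_k\setminus\{i\})\le C\,\frac{d_i}k\,\kappa(k)\log p. \tag{16}
$$

Given the parities, any $p-1$ entries of $\xi_i$ are independent. The sum of their mutual informations with the data is therefore at most $\iota$. These quantities are equal, by symmetry under permutations of the patterns. Each is thus at most $\iota/(p-1)$. Finally, $\xi_i^\mu$ is independent of $A$ and the parities taken together. Conditioning on them is the same as adding them to the data, which can only increase the information. Dividing (16) by $p-1$ proves the theorem. ∎

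## 6. Dependence of the capacity on the degree

**Proof of Theorem 1.** Put $h=|H_k|$.

We begin with (b). Suppose that $p\ge C_2\kappa(k)\log(2+\kappa(k))$, with $C_2$ large. Since $\kappa(k)\ge c$, we have $p\ge32$, and $\kappa(k)\log p/p$ is as small as we wish. The bits $\xi_i^\mu$ are independent, so the chain rule, Theorem 3 and (5) give
$$
I\big((\xi_i^\mu)_{i\in H_k};A,J\big)\le\sum_{i\in H_k}I\big(\xi_i^\mu;A,J,\Xi_{H_k\setminus\{i\}}\big)\le Ch\,\frac{\kappa(k)\log p}p .
$$
Let $\mathcal G$ be determined by $(A,J)$, and let $\pi$ be the probability of (1). If the bits on $H_k$ were independent of $(A,J)$, this probability would be at most $e^{-q^2h/4}$. The data processing inequality for the indicator of (1) therefore gives
$$
\pi\,\frac{q^2h}4\le Ch\,\frac{\kappa(k)\log p}p+\log2 .
$$
For large $C_2$ and $h$, this implies $\pi<1/2$ for every pattern. This proves (b), and by (6) also the upper bound in (a).

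For the lower bound, choose $L\ge1$ with $\tanh L\ge(1+q)/2$, and choose $T$ so that $k_*=k/L$. Then $T\asymp k^{3-\gamma}$ and $h\asymp n$, with constants depending on $L$. Fix $\delta$ so small that $h\le n/\delta$ and $\delta n\le(1-q)h/2$. By (3), every $S\in R_\mu$ has $O_k^\mu(S)\ge q$.

Next fix $\varepsilon<b$ with $\varepsilon n\le q^2h/4$. If $C\le k\le c\sqrt N$, then Theorem 2 applies with $p=\lfloor c_*T\rfloor$. With probability tending to one, all $p$ patterns are $q$-stored on $H_k$. ∎

## 7. Dependence of the error rate on the load

**Proof of Theorem 4(a).** For small $c'$, Theorem 3 applies with $k=\ell$. For $i\notin H_\ell$, Pinsker's inequality gives $|\mathbb E\,\xi_i^\mu S_i|\le C\sqrt{d_i/\ell}$. By (5),
$$
\mathbb E\,m^\mu(S)\le C\sum_iw_i\min\big(1,\sqrt{d_i/\ell}\big)=C\int_0^1w(H_{\ell s^2})\,ds\le C\ell^{2-\gamma}\int_0^1s^{4-2\gamma}ds .
$$
The last integral is finite for $\gamma<5/2$. This proves the upper bound.

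For the lower bound, apply Theorem 2 with a small constant $\delta$, with $\varepsilon=b/2$, and with $T=C_3p$ for a large constant $C_3$. Then $2k_*\ge\ell$, so the conditioning uses only $\Xi_{H_\ell}$.

Since $|H_{2k_*}|\asymp n$ and $\tanh2>0.95$, condition (3) gives $O^\mu_{2k_*}\ge0.9$ on $R_\mu$. By Hoeffding's inequality, all pairs of distinct patterns have overlap at most $0.1$ in absolute value on $H_{2k_*}$, except with probability $p^2e^{-cn}$. It follows that $|O^\mu_{2k_*}|\le0.2$ on $\pm R_{\mu'}$ for every $\mu'\ne\mu$. In particular, the $2p$ retrieval states are disjoint.

The event $\{O^\mu_{2k_*}\ge1/2\}$ thus contains $R_\mu$ and is contained in $R_\mu\cup\mathcal B$. With probability $1-O(1/\kappa)$, the conditioned measure gives $R_\mu$ weight at least $1-e^{-bn/2}$. Therefore
$$
\mathbb E\,m^\mu(S)\ge(1-\delta)m_*-O(1/\kappa).
$$
Here $m_*\asymp p^{-\theta}\ge cN^{-(\gamma-2)/2}$. Since $\gamma<5/2$, we have $1/\kappa=o(m_*)$. ∎

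**Proof of Theorem 4(b).** Fix an integer $\Delta\ge1$. Let $V$ be the set of neurons that have $d_i\le\Delta$ and at most $\Delta$ neighbors. Markov's inequality gives $\mathbb E\,w(V^c)\le\kappa(\Delta)/\Delta$. Using only $A$, partition $V$ into at most $\Delta+1$ sets with no internal edges, and let $\Gamma$ be one of them.

Given $\mathcal F=(A,J,\Xi_{\Gamma^c})$, the vectors $\xi_i$ with $i\in\Gamma$ are independent of each other and of $S$. Put $b_i^\mu=\mathbb E[\xi_i^\mu\mid\mathcal F]$. Since $\sum_{i\in\Gamma}w_i^2\le\Delta/(KN)$, Hoeffding's inequality gives
$$
\mathbb E\max_\mu\Big|\sum_{i\in\Gamma}w_iS_i(\xi_i^\mu-b_i^\mu)\Big|\le C\sqrt{\frac{\Delta\log(2p)}N}.
$$

For $i\in\Gamma$, group the labels $\mu$ into at most $2^\Delta$ classes according to $(\xi_j^\mu)_{j\in\partial i}$. The conditional law of $\xi_i$ is invariant under permutations within each class. Hence $b_i^\mu$ is the conditional expectation of the average of $\xi_i$ over the class of $\mu$. The average of $s$ independent signs has mean absolute value at most $s^{-1/2}$. The classes are independent of $\xi_i$, and each class size is binomial with mean at least $2^{-\Delta}p$. Summing over the nonempty classes gives $\mathbb E\max_\mu|b_i^\mu|\le C_\Delta p^{-1/2}$.

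Altogether,
$$
\mathbb E\max_\mu|m^\mu(S)|\le\frac{\kappa(\Delta)}\Delta+C_\Delta\Big(\frac1{\sqrt p}+\sqrt{\frac{\log(2p)}N}\Big).
$$
Let $N\to\infty$ and then $\Delta\to\infty$. By (5), the first term tends to zero uniformly in $N$. ∎
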